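# Online Optimal Control with Linear Dynamics and Predictions: The Exact Regret Reduction Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online control of a linear system with smooth convex stage costs, strongly convex in the state, that are revealed $W$ steps in advance. Li, Chen and Li showed that predictions reduce the dynamic regret of any initialization oracle by the factor $\zeta^2(1-1/\sqrt\zeta)^{2K}$. Here $\zeta$ is a condition number, $p$ is the controllability index and $K=\lfloor (W-1)/p\rfloor$. We determine the best possible factor. For each system, horizon and window $W>p$, the optimal dimension-free factor is given by a semidefinite program, and a gradient-based algorithm comes arbitrarily close to it. Its worst case over systems is exactly $T_K\big(\frac{\zeta+1}{\zeta-1}\big)^{-2}$, where $T_K$ is the Chebyshev polynomial, although the costs need not be quadratic. For $\zeta\ge2$, this bound holds with $(1+\varepsilon)\zeta$ in place of $\zeta$ using $O(K/\varepsilon)$ gradient evaluations per step.

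## 1 Introduction

A controller steers a known system $x_{t+1}=Ax_t+Bu_t$ for $N$ steps and pays $f_t(x_t)+g_t(u_t)$ at step $t$. When it chooses $u_t$, it knows the costs only up to stage $t+W-1$. It also has access to a baseline controller $\varphi$, the initialization oracle, which uses no predictions. We ask what fraction of the oracle's dynamic regret the predictions can be guaranteed to remove.

Li, Chen and Li [1] introduced receding horizon triple momentum (RHTM). Their main theorem states that, for every oracle,
$$\mathrm{Regret}(\mathrm{RHTM})\le \zeta^2\big(1-1/\sqrt\zeta\big)^{2K}\,\mathrm{Regret}(\varphi).\tag{1}$$
They also proved a lower bound that decays like $\rho^{2K}$, where $\rho=\frac{\sqrt\zeta-1}{\sqrt\zeta+1}$, and left the gap open.

In control, later work established exponentially decaying regret for model predictive control, with quadratic costs [5, 6] and with general well-conditioned costs and sufficiently long windows [7, 8]. Regret-optimal and $H_\infty$ preview controllers have been studied for known quadratic costs [9, 10], and predictive disturbance-action policies in [11]. In online optimization, receding horizon gradient methods originate in [2] and have been extended to inexact predictions and nonsmooth costs [3, 4]. We know of no improvement of (1) for general linear dynamics, non-quadratic costs and arbitrary oracles. Drori and Taylor [12] proved that the rate in (1) is optimal for deterministic black-box first-order methods, so a better black-box guarantee cannot close the gap.

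This paper has three contributions.

* **The exact factor for each system.** We define a number $\gamma^\star$ by a semidefinite program and show that $\mathrm{Regret}\le\gamma^\star\,\mathrm{Regret}(\varphi)$ is achievable (Theorem 1). No smaller factor holds uniformly over parallel copies of the system, even with randomization (Theorem 3).
* **The exact worst case.** We prove
$$\gamma^\star\le \Gamma_K(\zeta):=T_K\Big(\frac{\zeta+1}{\zeta-1}\Big)^{-2}=\frac{4\rho^{2K}}{(1+\rho^{2K})^2}$$
(Theorem 2), and equality occurs for every $\zeta$, $p$ and $W>p$ (Theorem 4). Thus both the rate and the prefactor of (1) are replaced by optimal ones.
* **A gradient-based algorithm.** For $\zeta\ge 2$, it attains $\Gamma_K((1+\varepsilon)\zeta)$ with $O(K/\varepsilon)$ gradient evaluations per step (Theorem 2).

Several ingredients have precedents. For quadratic costs, running the classical Chebyshev iteration inside the scheme of [1] already gives $\Gamma_K(\zeta)$; see also [18] on banded inverses. That argument covers neither general costs nor the system-dependent factor. Our algorithm draws on estimate sequences [13], on minimax potentials [14], and on the averaging of plans in [15]. Imposing one condition per time step parallels Arveson's distance formula for linear causal operators [16]. Our hard cost functions adapt the smooth convex interpolation of [17, 12].

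**Notations.** For symmetric $M$, write $\langle x,y\rangle_M=x^\top My$ and $\|x\|_M^2=x^\top Mx$, even if $M$ is indefinite. The norm $\|\cdot\|$ is Euclidean, and $T_K(\cosh\vartheta)=\cosh K\vartheta$.

## 2 Problem formulation and preliminaries

The offline problem is
$$J^*=\min\ \sum_{t=0}^{N-1}\big[f_t(x_t)+g_t(u_t)\big]+f_N(x_N)\quad\text{s.t. } x_{t+1}=Ax_t+Bu_t,\quad x_0=0 .$$
The dynamic regret of an algorithm $\mathcal A$ is $\mathrm{Regret}(\mathcal A)=J(\mathcal A)-J^*$.

As in [1], $(A,B)$ is in controllable canonical form, with $m$ inputs and controllability index $p$. Trajectories are then parametrized linearly and bijectively by $\mathbf z=(z_1,\dots,z_N)\in\mathbb R^{mN}$, with $z_r=0$ for $r\le0$ [1, Section 3.1]. We use two properties of this parametrization:

* $x_s$ and $u_s$ depend only on $z_{s-p+1},\dots,z_{s+1}$;
* $(u_0,\dots,u_t)$ and $(z_1,\dots,z_{t+1})$ determine each other.

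We assume $W\ge p+1$, that is, $K\ge1$. For $K=0$, following the oracle is already at least as good as (1).

Index the $2N+1$ functions $f_s,g_s$ by $i$ and call them *terms*. Term $i$ has cost $c_i$, stage $s(i)$, and argument $v_i$, which is $x_{s(i)}$ or $u_{s(i)}$. Let $\mathcal V$ be the space of trajectories $v=(v_i)$, so that $J(v)=\sum_ic_i(v_i)$.

Time runs over $t=1-W,\dots,N-1$, with the negative times used for preprocessing. Term $i$ is revealed at time $r(i)=s(i)-W+1$. Put
$$\mathcal R_t=\{i:r(i)\le t\},\qquad \mathcal V_t=\{v\in\mathcal V:u_0=\dots=u_t=0\},$$
with $\mathcal V_t=\mathcal V$ for $t<0$.

**Assumption 1.** There are known matrices $0\preceq M_i\preceq L_i$ such that $c_i-\frac12\|\cdot\|^2_{M_i}$ and $\frac12\|\cdot\|^2_{L_i}-c_i$ are convex. Every $L_i$ is positive definite, and so is $M_i$ for each state cost.

Write $D_i=L_i-M_i$. Let $\zeta=l/\mu>1$, where $\mu,l>0$ are any constants with
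$$\mu\|\mathbf z\|^2\le\sum_i\|v_i\|_{M_i}^2\le\sum_i\|v_i\|_{L_i}^2\le l\|\mathbf z\|^2\qquad(v\in\mathcal V).\tag{2}$$
The setting of [1] has $(M_i,L_i)=(\mu_fI,l_fI)$ for states and $(0,l_gI)$ for inputs. The constants $\mu_c,l_c$ of [1, Lemma 1] satisfy (2), so the $\zeta$ in (1) is a valid choice. For linear quadratic (LQ) tracking with known weights, we may take $M_i=L_i$, and $\zeta$ is then the condition number of $J$ as a function of $\mathbf z$.

An *oracle* $\varphi$ produces a trajectory $v^\varphi$ whose input at stage $s$ depends only on the costs up to stage $s$. At time $t$, an online algorithm knows $c_i$ and $v_i^\varphi$ for $i\in\mathcal R_t$.

**Definition 1.** An algorithm has *reduction factor* $\gamma$ if $\mathrm{Regret}(\mathcal A)\le\gamma\,\mathrm{Regret}(\varphi)$ for all oracles and all costs satisfying Assumption 1. For randomized algorithms, the left side is an expectation.

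## 3 Online control algorithm: receding horizon weight scheduling

### 3.1 Problem transformation

Measure trajectories from $v^\varphi$. The oracle's trajectory becomes $0$, and Assumption 1 is unchanged. With $\tau=1-\gamma$, we seek an online trajectory $\hat v$ such that
$$J(\hat v)\le\tau J(v)+(1-\tau)J(0)\qquad\text{for all }v\in\mathcal V.\tag{3}$$
If the comparator $v$ were known, $\hat v=\tau v$ would work by convexity. We therefore give each term a weight, initially $\tau$, that measures how much its planned argument still depends on the unknown comparator. The weight is lowered while the term is visible. The next definition specifies which rates of decrease are affordable.

**Definition 2.** Let $0<\tau<1$. A *schedule* consists of numbers $w_{i,t}\in[0,\tau]$, nonincreasing in $t$, with $w_{i,t}=\tau$ for $i\notin\mathcal R_t$. It is *admissible* if for every $t$ and every $v\in\mathcal V$ there is a *witness* $\hat v\in\mathcal V_t$, with $\hat v_i=\tau v_i$ for all $i\notin\mathcal R_t$, such that
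$$\sum_i\Big[\|\hat v_i\|_{M_i}^2-\tau\|v_i\|_{M_i}^2+\frac{\tau}{\tau-w_{i,t}^2}\|\hat v_i-w_{i,t}v_i\|_{D_i}^2\Big]\le0 .\tag{4}$$
Let $\tau^\star$ be the supremum of the $\tau$ that have an admissible schedule, and put $\gamma^\star=1-\tau^\star$.

Computing $\tau^\star$ is a semidefinite program. The best witness is linear in $v$, so in $\mathbf z$-coordinates it is a matrix $E_t$. Write $v_i=\Pi_i\mathbf z$, and introduce $\beta_{i,t}\ge0$ with $w_{i,t}^2\le\tau(1-\beta_{i,t})$. Then (4) becomes
$$\sum_i\Big[E_t^\top\Pi_i^\top M_i\Pi_iE_t+\beta_{i,t}^{-1}(E_t-w_{i,t}I)^\top\Pi_i^\top D_i\Pi_i(E_t-w_{i,t}I)\Big]\preceq\tau\sum_i\Pi_i^\top M_i\Pi_i .$$
By Schur complements, this is a linear matrix inequality in $(\tau,w,\beta,E_t)$. The other constraints on the schedule and the witness are linear.

Two identities will be useful. Maximizing a quadratic gives
$$\frac{\tau}{\tau-w^2}\|\hat v-wv\|_D^2=\max_y\big\{\|\hat v-wy\|_D^2-\tau\|v-y\|_D^2\big\},\tag{5}$$
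so this quantity is jointly convex in $(\hat v,w)$. Expanding squares shows that the $i$th summand of (4), with $w=w_{i,t}$, equals
$$\tau\big(\|X_i\|_{L_i}^2-\|Y_i\|_{M_i}^2\big),\qquad X_i=\frac{\hat v_i-wv_i}{\sqrt{\tau-w^2}},\quad Y_i=\frac{\tau v_i-w\hat v_i}{\sqrt{\tau(\tau-w^2)}}.\tag{6}$$

### 3.2 Online algorithm design: RHWS

Let $0<\delta\le\eta\le1/6$, and put $M_i^-=M_i-\delta D_i$ and $L_i^+=L_i+3\eta D_i$. We say that a schedule has *margin* $(\delta,\eta)$ if every $D_i$ is positive definite, $\sum_i\|v_i\|^2_{M_i^-}$ is positive definite on $\mathcal V$, and the schedule is admissible for $(M_i^-,L_i^+)$.

Let $G_i=c_i-\frac12\|\cdot\|_{M_i}^2$. For each revealed term, the algorithm stores a weight $w_i$, a point $\bar y_i$ and an affine function $\ell_i$. These define
$$\Phi_i=\ell_i(y_i)+\tfrac12\|\hat v_i-(1-w_i)\bar y_i-w_iy_i\|_{D_i}^2-\tfrac\tau2\|v_i-y_i\|^2_{D_i}$$
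and the potential
$$\Psi(v,y)=\min_{\hat v}\Big\{\tfrac12\sum_{\text{all }i}\big(\|\hat v_i\|_{M_i}^2-\tau\|v_i\|_{M_i}^2\big)+\sum_{\text{revealed }i}\Phi_i\Big\}.\tag{7}$$
The minimum is over $\hat v\in\mathcal V$ that agree with the inputs applied so far and satisfy $\hat v_i=\tau v_i$ on unrevealed terms.

Such $\hat v$ always exist. The inputs up to time $t$ fix only $z_1,\dots,z_{t+1}$, whereas unrevealed terms involve only $z_r$ with $r\ge t+W-p+1\ge t+2$. The objective in (7) is strictly convex in $\hat v$, so $\Psi$ is a quadratic polynomial that the algorithm can compute.

**Algorithm 1: Receding Horizon Weight Scheduling (RHWS).** The input is a schedule with margin $(\delta,\eta)$, extended by $w_{i,-W}=\tau$. For $t=1-W,\dots,N-1$, do the following.

*Step 1 (initialization).* For each newly revealed term, set
$$w_i=\tau,\qquad \bar y_i=-D_i^{-1}\nabla G_i(0),\qquad \ell_i\equiv-\tfrac{1-\tau}2\|\bar y_i\|_{D_i}^2.$$

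*Step 2 (gradient updates).* Move the weights from $w_{\cdot,t-1}$ to $w_{\cdot,t}$ along the line segment, in substeps $w\to w'$ with
$$\Delta_i:=w_i-w_i'\le\tfrac12\sqrt{\tau\delta\eta}\,(1-w_i').\tag{8}$$
In a substep, each term with $\Delta_i>0$ is queried at one point $\xi_i$. With $q_i=D_i^{-1}\nabla G_i(\xi_i)$ and $\omega_i=\eta(1-w_i')$, update in this order:
$$\begin{aligned}\ell_i(y)&\leftarrow\ell_i(y)+\big\langle q_i,\ \omega_i(\xi_i-q_i)-(\omega_i-\Delta_i)\bar y_i-\Delta_iy\big\rangle_{D_i},\\ \bar y_i&\leftarrow(1-\eta)\bar y_i+\eta(\xi_i-q_i),\qquad w_i\leftarrow w_i'.\end{aligned}\tag{9}$$
To choose the query points, view the updated potential as a quadratic polynomial in free variables $(\xi,q,v,y)$. Take the $\xi$-component of a stationary point.

*Step 3 (control, if $t\ge0$).* View the potential after fixing the input at time $t$ as a polynomial in $(u_t,v,y)$. Take the $u_t$-component of a stationary point, and apply it as the deviation from the oracle's input.

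Appendix A shows that these stationary points exist. Thus RHWS only evaluates gradients and solves linear systems.

## 4 Regret upper bounds

**Theorem 1.** For every $\gamma\in(\gamma^\star,1)$, RHWS with suitable parameters has reduction factor $\gamma$. Moreover, some deterministic online algorithm has reduction factor $\gamma^\star$.

**Theorem 2.** For every system and horizon, $\gamma^\star\le\Gamma_K(\zeta)$. If $\zeta\ge2$ and $0<\varepsilon\le1$, then RHWS with an explicit schedule satisfies
$$\mathrm{Regret}(\mathrm{RHWS})\le\Gamma_K\big((1+\varepsilon)\zeta\big)\,\mathrm{Regret}(\varphi),$$
using at most $2(K+1)\lceil60/\varepsilon\rceil+2$ stage-cost gradients per time step.

The factor $\Gamma_K(\zeta)$ is below one as soon as $K\ge1$, whereas (1) needs $K$ of order $\sqrt\zeta\log\zeta$ when $\zeta$ is large. For $\zeta=100$ and $K=20$, the factor in (1) is about $148$, while $\Gamma_K(\zeta)\approx0.0013$.

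Already $\varepsilon=1/2$ improves (1) for all $\zeta\ge2$ and $K\ge1$, because $4\le\zeta^2$ and $\sqrt{3\zeta/2}+1<2\sqrt\zeta$. The gradient count is then $O(K)$, compared with about $2W$ for RHTM. Our constant is larger, and our linear systems are more expensive than the updates of RHTM.

**Corollary 1.** Let $\mathcal A$ be the algorithm with factor $\gamma^\star$.

(a) In the setting of [1], suppose the minimizers of $f_t$ and $g_t$ have norms at most $\bar\theta$ and $\bar\xi$. With the zero oracle,
$$\mathrm{Regret}(\mathcal A)\le2\rho^{2K}(N+1)(l_f\bar\theta^2+l_g\bar\xi^2).$$

(b) For the LQ tracking problem of [1, Section 5], with targets $\theta_t$ and the steady-state oracle FOSS defined there,
$$\mathrm{Regret}(\mathcal A)=O\Big(\rho^{2K}\sum_{t=0}^N\|\theta_t-\theta_{t-1}\|\Big).$$

*Proof.* Use $\gamma^\star\le4\rho^{2K}$. For (a), smoothness gives $J(0)-J^*\le\frac12(N+1)(l_f\bar\theta^2+l_g\bar\xi^2)$. For (b), [1, Appendix E.2] proves $\mathrm{Regret}(\mathrm{FOSS})=O(\sum_t\|\theta_t-\theta_{t-1}\|)$. ∎

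Part (b) matches the lower bound of [1, Theorem 3] in its dependence on the window and the path length.

## 5 Fundamental limits

By *$d$ copies* of the problem we mean the system $(I_d\otimes A,I_d\otimes B)$ with matrices $I_d\otimes M_i$ and $I_d\otimes L_i$. The costs may couple the copies.

Copying changes neither $p$ nor $\zeta$. It does not change $\gamma^\star$ either. Witnesses can be chosen copy by copy, and if $v$ lives in one copy, deleting the other components of its witness preserves (4). So Theorem 1 holds with the same factor for every $d$.

**Theorem 3.** For every system, horizon, window $W>p$ and $0<\gamma<\gamma^\star$, there is a $d$ such that no online algorithm, even a randomized one, has reduction factor $\gamma$ on $d$ copies.

The closed-form factor is forced without taking copies.

**Theorem 4.** Let $\zeta>1$, $p\ge1$, $W>p$ and $N\ge(K+1)p$. There is an LQ tracking problem with $K+1$ inputs, controllability index $p$, fixed positive definite weights $Q,R,Q_N$ and condition number $\zeta$, on which no online algorithm has reduction factor below $\Gamma_K(\zeta)$.

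Both proofs use finitely many instances, whose costs all have minimizers. Rescaling $c_i\mapsto\lambda^2c_i(\cdot/\lambda)$ therefore enforces any positive bound on the minimizers, as required in [1].

## 6 Conclusion

We have found the optimal regret reduction factor in two senses: for each system uniformly over its copies, and in the worst case for given $\zeta$, $p$ and $W$. For a single copy of a particular system, $\gamma^\star$ is achievable, but we do not claim that it is always optimal. Settling that case, and reducing the linear algebra in RHWS, remain open.

# Appendices

Appendices A to D prove Theorems 1 to 4 in order.

## A Proof of Theorem 1

We show that the potential stays nonpositive, and then that a nonpositive final potential implies (3).

### A.1 Two lemmas on quadratics

**Lemma 1.** Let $P(a,b)$ be a polynomial of degree at most two that is strictly convex in $a$ and concave in $b$. Suppose $\min_aP(a,b)\le0$ for all $b$. Then $P$ has a stationary point, and every stationary point $(a^*,b^*)$ satisfies $P(a^*,b)\le0$ for all $b$.

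*Proof.* The function $\min_aP(a,b)$ is a quadratic bounded above, so it has a maximizer. This maximizer and the corresponding minimizing $a$ form a stationary point. At any stationary point, $P(a^*,b)\le P(a^*,b^*)=\min_aP(a,b^*)\le0$. ∎

**Lemma 2.** Let $0\le w'\le\tau$ and $\omega=\eta(1-w')$, and let $\Delta\ge0$ satisfy (8). Define $X,Y$ by (6) with weight $w'$. In any inner product space, for all $q$ and $y$,
$$-2\omega\|q\|^2-2\Delta\langle q,y\rangle+\|\hat v+\omega q-w'y\|^2-\tau\|v-y\|^2\le\tau\big[(1+3\eta)\|X\|^2+\delta\|Y\|^2\big].$$

*Proof.* Put $a=w'/\sqrt\tau$, $\beta=1-a^2$, $\tilde q=q/\sqrt\tau$, $\tilde\Delta=\Delta/\sqrt\tau$ and $Z=v-y$. Since $w'\le\tau$, we have $1-w'\le\beta$. Hence $\omega\le\eta\beta$ and $2\tilde\Delta^2/\omega\le\delta\beta/2$. The left side divided by $\tau$ is
$$-2\omega\|\tilde q\|^2-2\tilde\Delta\langle\tilde q,v-Z\rangle+\|\sqrt\beta X+aZ+\omega\tilde q\|^2-\|Z\|^2 .$$
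By Young's inequality, the second term is at most $\omega\|\tilde q\|^2+\frac{\delta\beta}2(\|v\|^2+\|Z\|^2)$. Also $\beta\|v\|^2=\|Y+aX\|^2\le2\|X\|^2+2\|Y\|^2$. The expression is therefore at most
$$\delta(\|X\|^2+\|Y\|^2)+\|\sqrt\beta X+aZ+\omega\tilde q\|^2-\omega\|\tilde q\|^2-(1-\tfrac{\delta\beta}2)\|Z\|^2 .\tag{10}$$
Because $\delta\le\eta\le1/6$,
$$\frac{\beta}{1+2\eta}+\frac{1-\beta}{1-\delta\beta/2}+\omega\le\beta\Big(1-\frac{3\eta}2\Big)+\Big(1-\beta+\frac{\delta\beta}2\Big)+\eta\beta\le1 .$$
Cauchy–Schwarz now gives
$$\|\sqrt\beta X+aZ+\omega\tilde q\|^2\le(1+2\eta)\|X\|^2+(1-\tfrac{\delta\beta}2)\|Z\|^2+\omega\|\tilde q\|^2.$$
Substitute this into (10) and use $\delta\le\eta$. ∎

### A.2 The potential stays nonpositive

**Lemma 3.** For a schedule with margin, RHWS is well defined, and $\Psi(v,y)\le0$ for all $(v,y)$ throughout its run.

*Proof.* Initially no term is revealed, so $\hat v=\tau v$ and $\Psi=\frac12(\tau^2-\tau)\sum_i\|v_i\|^2_{M_i}\le0$. We check that each step preserves the inequality.

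*Step 1.* The previous minimizer in (7) remains feasible. It has $\hat v_i=\tau v_i$ on each new term, so convexity of the squared norm gives
$$2\Phi_i=\|\tau(v_i-y_i)-(1-\tau)\bar y_i\|_{D_i}^2-\tau\|v_i-y_i\|_{D_i}^2-(1-\tau)\|\bar y_i\|_{D_i}^2\le0 .$$

*Step 2.* Let $P(\xi;q,v,y)$ be the potential after a substep. We verify the three hypotheses of Lemma 1, with $a=\xi$ and $b=(q,v,y)$.

First, the objective in (7) is jointly strictly convex in $(\hat v,\xi)$, by (2), $D_i\succ0$ and $\omega_i>0$. So $P$ is strictly convex in $\xi$.

Second, given $(q,v,y)$, choose $\xi$ so that
$$\omega_i(\xi_i-q_i)=(\omega_i-\Delta_i)\bar y_i+\Delta_iy_i.$$
Then (9) changes neither $\ell_i(y_i)$ nor $(1-w_i)\bar y_i+w_iy_i$. Thus $\min_\xi P$ is at most the previous potential, which is nonpositive.

Third, we prove concavity. The degree-two part of $P$ in $(q,v,y)$ is obtained by setting $\xi$, the old $\bar y_i$ and $\ell_i$, and the applied inputs to zero. It suffices to show that this quadratic form is nonpositive.

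After this substitution, $2\Phi_i$ for a queried term is the left side of Lemma 2 in the inner product of $D_i$. For the other revealed terms, $2\Phi_i\le\tau\|X_i\|^2_{D_i}$ by (5). By (6), twice the objective in (7) is therefore at most
$$\tau\sum_i\big(\|X_i\|^2_{L_i^+}-\|Y_i\|^2_{M_i^-}\big).\tag{11}$$
This is the left side of (4) for $(M^-,L^+)$ at the weights $w'$. It is jointly convex in $(\hat v,w')$, by (5) and the positive definiteness of $\sum_i\|\hat v_i\|^2_{M_i^-}$ on $\mathcal V$.

The vector $w'$ is a convex combination of $w_{\cdot,t-1}$ and $w_{\cdot,t}$. Take the same combination of the witnesses at times $t-1$ and $t$, using $\tau v$ as the witness at time $-W$. The result lies in $\mathcal V_{t-1}$, equals $\tau v_i$ for $i\notin\mathcal R_t$, and makes (11) nonpositive. This proves concavity.

Lemma 1 now shows that the query points exist and that the new potential is nonpositive for every $q$. In particular, this holds for the observed gradients.

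*Step 3.* Let $P(u_t;v,y)$ be the potential after the input is fixed. It is strictly convex in $u_t$, and its minimum over $u_t$ is the previous potential. Its degree-two part in $(v,y)$ is nonpositive, by the bound (11) and the witness at time $t$. Lemma 1 applies again. ∎

### A.3 From the potential to the regret

**Lemma 4.** For a schedule with margin, RHWS has reduction factor $1-\tau$.

*Proof.* Fix a term, drop its index, and work in the inner product of $D$. Both $G$ and $\frac12\|\cdot\|^2-G$ are convex. By [19, Theorem 18.15], $G$ is then a Moreau envelope: there is a proper closed convex function $h$ with
$$G(x)=\min_y\{h(y)+\tfrac12\|x-y\|^2\}.$$
If $q$ is the gradient of $G$ at $x$ in this inner product, the minimizer is $x-q$, and $q\in\partial h(x-q)$.

We claim that the stored data always satisfy
$$(1-w)h(\bar y)\le(1-\tau)G(0)+(\tau-w)h(y)+\ell(y)\qquad(y\in\operatorname{dom}h).\tag{12}$$
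After Step 1 this is an equality, because $G(0)=h(\bar y)+\frac12\|\bar y\|^2$.

In a substep, (8) gives $\Delta\le\omega$. Let $\bar y'$ be the updated point. Use convexity of $h$, and then the subgradient inequality at $\xi-q$, with weight $\omega-\Delta$ toward $\bar y$ and weight $\Delta$ toward $y$:
$$\begin{aligned}(1-w')h(\bar y')&\le(1-w'-\omega)h(\bar y)+\omega h(\xi-q)\\&\le(1-w)h(\bar y)+\Delta h(y)+\langle q,\omega(\xi-q)-(\omega-\Delta)\bar y-\Delta y\rangle .\end{aligned}$$
So (9) preserves (12).

At the end of the run, all terms are revealed, and the only feasible $\hat v$ in (7) is the algorithm's trajectory. Given $v\in\mathcal V$, let $y_i$ attain the minimum defining $G_i(v_i)$. Evaluate the minimum defining $G_i(\hat v_i)$ at $(1-w_i)\bar y_i+w_iy_i$, and apply convexity and (12):
$$\begin{aligned}G_i(\hat v_i)&\le(1-w_i)h_i(\bar y_i)+w_ih_i(y_i)+\tfrac12\|\hat v_i-(1-w_i)\bar y_i-w_iy_i\|_{D_i}^2\\&\le(1-\tau)G_i(0)+\tau G_i(v_i)+\Phi_i .\end{aligned}$$
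Summing over $i$ gives $J(\hat v)-\tau J(v)-(1-\tau)J(0)\le\Psi(v,y)\le0$, which is (3). ∎

### A.4 Completing the proof

Let $\tau=1-\gamma<\tau^\star$. Take an admissible schedule for some $\tau_1>\tau$, and multiply its weights and witnesses by $\lambda=\tau/\tau_1$. The coefficient of the last term in (4) becomes $\tau_1/(\tau_1-\lambda w^2)\le\tau_1/(\tau_1-w^2)$. Hence the new left side of (4) is at most
$$(\lambda^2\tau_1-\tau)\sum_i\|v_i\|^2_{M_i}=-(1-\lambda)\tau\sum_i\|v_i\|_{M_i}^2 .$$
By (2) and (4), the norm of a witness is at most a fixed multiple of the norm of $v$. So admissibility survives all sufficiently small changes of $M_i$ and $L_i$. Increase the $L_i$ slightly to make $D_i\succ0$, and take $\delta=\eta$ small. The schedule then has margin, and Lemma 4 gives the factor $\gamma$.

Finally, take such algorithms $\mathcal A_n$ with factors decreasing to $\gamma^\star$. On each instance, their trajectories lie in the compact set $\{J\le J(\varphi)\}$. Define $\mathcal A$ as their limit along one fixed free ultrafilter on $\mathbb N$. Its input at time $t$ depends only on the information available at time $t$, and continuity of $J$ gives the factor $\gamma^\star$. ∎

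## B Proof of Theorem 2

### B.1 An admissible schedule

Define $\vartheta$ by $\tanh(\vartheta/2)=\zeta^{-1/2}$, so that $e^{-\vartheta}=\rho$ and $\cosh\vartheta=\frac{\zeta+1}{\zeta-1}$. Put $\alpha=\tanh K\vartheta$ and $\tau=\alpha^2$. Then $1-\tau=\Gamma_K(\zeta)$.

Let $[x]=\min\{\max\{x,0\},K\}$. At time $t$, set
$$j_i=\Big\lceil\frac{s(i)-t}p\Big\rceil,\qquad\sigma_i=[j_i-\tfrac12]\,\vartheta,\qquad w_{i,t}=\alpha\tanh\sigma_i .\tag{13}$$
These weights lie in $[0,\tau]$ and are nonincreasing in $t$. Given $v$ with coordinates $z_r$, define the witness by
$$\hat z_r=\alpha\tanh(k_r\vartheta)\,z_r,\qquad k_r=\Big[\Big\lceil\frac{r-t-1}p\Big\rceil\Big].$$
Since $k_r=0$ for $r\le t+1$, we have $\hat v\in\mathcal V_t$.

Term $i$ involves only coordinates with $k_r\in\{[j_i-1],[j_i]\}$. An unrevealed term has $s(i)-t\ge W\ge Kp+1$, so $j_i\ge K+1$. It therefore has $w_{i,t}=\tau$ and $\hat v_i=\tau v_i$, as required.

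It remains to check (4). The vectors $X_i$ and $Y_i$ in (6) are the $i$th components of the trajectories with coordinates
$$\frac{\sinh(k_r\vartheta-\sigma_i)}{\cosh k_r\vartheta}\,z_r\qquad\text{and}\qquad\frac{\cosh(k_r\vartheta-\sigma_i)}{\cosh k_r\vartheta}\,z_r .$$
Let $v^+$ and $v^-$ be the trajectories with coordinates $z_r/\cosh k_r\vartheta$ and $(-1)^{k_r}z_r/\cosh k_r\vartheta$. There are two cases.

* If $1\le j_i\le K$, then $X_i=\pm\sinh(\vartheta/2)\,v_i^-$ and $Y_i=\cosh(\vartheta/2)\,v_i^+$.
* Otherwise, $X_i=0$ and $Y_i=v_i^+=\pm v_i^-$.

In both cases, using $L_i\succeq M_i$ in the second,
$$\|X_i\|_{L_i}^2-\|Y_i\|^2_{M_i}\le\sinh^2(\vartheta/2)\|v_i^-\|_{L_i}^2-\cosh^2(\vartheta/2)\|v_i^+\|_{M_i}^2 .$$
By (2), the sum over $i$ is at most
$$\big(l\sinh^2(\vartheta/2)-\mu\cosh^2(\vartheta/2)\big)\sum_r\frac{\|z_r\|^2}{\cosh^2k_r\vartheta}=0 .$$
The schedule is admissible, so $\gamma^\star\le\Gamma_K(\zeta)$. The argument used only (2) and $M_i\preceq L_i$.

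### B.2 Counting gradient evaluations

Take $\eta=\varepsilon/6$ and $\delta=\eta/\zeta$. The matrices $(M^-,L^+)$ satisfy (2) with constants $(1-\eta)\mu$ and $(1+3\eta)l$, whose ratio is strictly below $\zeta'=(1+\varepsilon)\zeta$. The strict inequality survives a small increase of the $L_i$ that makes every $D_i$ positive definite.

Now define $\vartheta$, $\alpha$ and (13) using $\zeta'$. By B.1 this schedule has margin $(\delta,\eta)$, and Lemma 4 gives the factor $\Gamma_K(\zeta')$.

From time $t-1$ to time $t$, only terms with $s(i)-t\in\{0,p,\dots,Kp\}$ change weight. There are at most $2(K+1)$ of them, and each $\sigma_i$ changes by at most $\vartheta$. For $\sigma\ge0$,
$$\Big|\frac{d}{d\sigma}\log(1-\alpha\tanh\sigma)\Big|=\frac{\alpha(1-\tanh^2\sigma)}{1-\alpha\tanh\sigma}\le2\alpha .$$
So each $1-w_i$ grows by a factor $C_i\le C:=e^{2\alpha\vartheta}$.

Divide the segment at the fractions $\lambda_n=(C^{n/S}-1)/(C-1)$, for $n=0,\dots,S$. The growth factor in one substep is $\frac{1+\lambda_{n+1}(C_i-1)}{1+\lambda_n(C_i-1)}$. It increases with $C_i$, so it is at most $C^{1/S}$. Therefore $\Delta_i/(1-w_i')\le2\alpha\vartheta/S$.

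Since $\frac12\sqrt{\tau\delta\eta}=\alpha\varepsilon/(12\sqrt\zeta)$, condition (8) holds once $S\ge24\vartheta\sqrt\zeta/\varepsilon$. For $\zeta\ge2$,
$$\vartheta\sqrt\zeta\le2\sqrt\zeta\operatorname{artanh}\zeta^{-1/2}\le2\sqrt2\operatorname{artanh}2^{-1/2}<2.5 .$$
Thus $S=\lceil60/\varepsilon\rceil$ suffices. Step 1 adds at most two gradients. ∎

## C Proof of Theorem 3

*Proof idea.* If no schedule is admissible, convex duality gives a certificate of this fact. We place the certificate along a random path in a tree, revealing one branch per time step. Any online algorithm then induces nonincreasing weights, to which the certificate applies.

**Step 1: a certificate.** Let $\tau=1-\gamma\in(\tau^\star,1)$. For a time $t$, a trajectory $v$ and $y=(y_i)_{i\in\mathcal R_t}$, define
$$H_t(v,y)=\tfrac12\sum_i\|v_i\|_{M_i}^2+\tfrac12\sum_{i\in\mathcal R_t}\|v_i-y_i\|_{D_i}^2,$$
$$F(w;t,v,y)=\min_{\hat v}H_t\big(\hat v,(w_{i,t}y_i)_i\big)-\tau H_t(v,y).$$
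The minimum is over $\hat v\in\mathcal V_t$ with $\hat v_i=\tau v_i$ for $i\notin\mathcal R_t$.

If $F(w;t,v,y)\le0$ for all $(t,v,y)$, then Lemma 1 and (5) show that $w$ is admissible. Hence every schedule has a triple with $F>0$.

Each $F$ is finite and convex in $w$, so it is continuous, and the schedules form a compact polytope. By compactness and the minimax theorem, a nonnegative combination of finitely many such functions is positive on the whole polytope. Absorbing the coefficients into $(v,y)$, we obtain triples $(t_k,v^k,y^k)$ and $\epsilon_0>0$ such that $\sum_kF(w;t_k,v^k,y^k)\ge\epsilon_0$ for all schedules.

Let $U_k$ extract the inputs $u_0,\dots,u_{t_k}$ of a trajectory, with $U_k=0$ if $t_k<0$. Let $\mathcal P$ be the polytope
$$1\ge\bar w_i\ge w_{i,r(i)}\ge\dots\ge w_{i,N-1}\ge0\qquad\text{for all }i.$$
Minimize $\sum_kH_{t_k}(\hat v^k,(w_{i,t_k}y_i^k)_i)$ over $(\bar w,w)\in\mathcal P$ and $\hat v^k\in\mathcal V$, subject to
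$$\bar w_i=\tau,\qquad\hat v_i^k=\tau v_i^k\ \ (i\notin\mathcal R_{t_k}),\qquad U_k\hat v^k=0 .$$
This is a feasible convex quadratic program with value at least $\tau\sum_kH_{t_k}(v^k,y^k)+\epsilon_0$. Let $\kappa_i,\pi_i^k,\lambda^k$ be Lagrange multipliers for its equalities, and set $\pi_i^k=0$ for $i\in\mathcal R_{t_k}$. Then, for all $(\bar w,w)\in\mathcal P$ and all $\hat v^k\in\mathcal V$,
$$\sum_kH_{t_k}\big(\hat v^k,(w_{i,t_k}y_i^k)_i\big)+\sum_i\kappa_i\bar w_i+\sum_{k,i}\langle\pi_i^k,\hat v_i^k\rangle+\sum_k\langle\lambda^k,U_k\hat v^k\rangle\ge\tau\Lambda+\epsilon_0,\tag{14}$$
where
$$\Lambda=\sum_kH_{t_k}(v^k,y^k)+\sum_i\kappa_i+\sum_{k,i}\langle\pi_i^k,v_i^k\rangle.$$

**Step 2: the instances.** Fix a large integer $b$. Let $\chi=(\chi_{1-W},\dots,\chi_{N-1})$ have independent entries, uniform on $\{1,\dots,b\}$. Create one copy of the system for each pair consisting of an index $k$ and a possible prefix $\chi_{\le t_k}$. Let $e_k(\chi)$ be the basis vector of the copy $(k,\chi_{\le t_k})$.

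Set $y_i^k=v_i^k$ for $i\notin\mathcal R_{t_k}$, and define
$$v(\chi)=\sum_ke_k(\chi)\otimes v^k,\qquad y_i(\chi)=\sum_ke_k(\chi)\otimes y_i^k,\qquad\pi_i(\chi)=\sum_ke_k(\chi)\otimes\pi_i^k .$$
With $M_i$ and $D_i$ acting on every copy, the costs are
$$c_i^\chi(x)=\tfrac12\|x\|_{M_i}^2+\langle\pi_i(\chi),x\rangle+\min_\nu\Big\{\kappa_i|\nu|+\tfrac12\Big\|x-\sum_{\chi'}\nu(\chi')y_i(\chi')\Big\|_{D_i}^2\Big\}.\tag{15}$$
Here $\nu$ ranges over nonnegative measures of mass $|\nu|\le1$ on the strings that agree with $\chi$ before time $r(i)$.

The minimum in (15) is convex in $x$, and $\frac12\|x\|^2_{D_i}$ minus that minimum is a maximum of affine functions. So Assumption 1 holds. Each cost is coercive because $L_i\succ0$.

The function $c_i^\chi$ depends only on $\chi_{<r(i)}$, because $\pi_i^k\ne0$ requires $t_k<r(i)$. Consequently, the information available at time $t$ depends only on $\chi_{<t}$.

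Use the zero oracle. Taking $\nu=0$ gives $J(0)\le0$. Taking the point mass at $\chi$ gives $J(v(\chi))\le\Lambda$. If an algorithm with trajectory $V$ has factor $\gamma$, it follows that
$$\mathbb E J(V)\le\tau\,\mathbb EJ^*+\gamma\,\mathbb EJ(0)\le\min\{0,\tau\Lambda\}.\tag{16}$$
We also have $J(V)\ge c\|V\|^2-C\|V\|-C$, with $c,C>0$ independent of $b$ and $\chi$. Thus $\mathbb E\|V\|$ is bounded independently of $b$.

**Step 3: the algorithm induces weights.** Let $\nu_i$ be the least-norm minimizer in (15) at $x=V_i$. Define
$$\bar w_i=\mathbb E|\nu_i|,\qquad w_{i,t}=\mathbb E\,\nu_i\{\chi':\chi'_{\le t}=\chi_{\le t}\}\quad(t\ge r(i)).$$
These sets of strings are nested, so $(\bar w,w)\in\mathcal P$. Let $\hat v^k\in\mathcal V$ be the expectation of the component of $V$ in the copy $e_k(\chi)$.

The squared norms in (15) are sums of nonnegative contributions from the copies. Keep only the copies $e_k(\chi)$, and in the $D_i$-norm keep only those with $i\in\mathcal R_{t_k}$. In such a copy, $\sum_{\chi'}\nu_i(\chi')y_i(\chi')$ has component $\nu_i\{\chi'_{\le t_k}=\chi_{\le t_k}\}\,y_i^k$.

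By Jensen's inequality, $\mathbb EJ(V)$ is at least the total of the first three sums in (14). Therefore
$$\mathbb EJ(V)\ge\tau\Lambda+\epsilon_0-\sum_k\|\lambda^k\|\,\|U_k\hat v^k\| .$$

Condition on $\chi_{<t_k}$ and on the algorithm's internal randomness. This fixes the inputs up to time $t_k$ in all copies. Averaging over $\chi_{t_k}$ averages these inputs over $b$ distinct copies. By Cauchy–Schwarz,
$$\|U_k\hat v^k\|\le b^{-1/2}\,\mathbb E\|V\|.$$
For large $b$ we obtain $\mathbb EJ(V)>\tau\Lambda$, contradicting (16). ∎

## D Proof of Theorem 4

**Step 1: the system.** Let $z_r=(z_r^0,\dots,z_r^K)$, and let $x_t$ consist of the entries of $z_{t-p+1},\dots,z_t$. Put $d_0=d_K=1$, and $d_k=2$ otherwise. The relations
$$u_t^0=z_{t+1}^0,\qquad u_t^k=z_{t+1}^k-\sqrt{d_k/d_{k-1}}\;z_{t+1-p}^{k-1}\quad(1\le k\le K)$$
define a canonical-form system with controllability index $p$.

Let $a_0=\frac12$ and $a_k=1$ for $k\ge1$. Choose diagonal weights as follows:

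* $Q$ gives weight $a_k/p$ to each entry with superscript $k$;
* $Q_N$ gives weight $a_k(p-j)/p$ to $z^k_{N-j}$, for $0\le j<p$;
* $R=\operatorname{diag}\big(\frac12,\frac{\zeta-1}{2d_1},\dots,\frac{\zeta-1}{2d_K}\big)$.

The stage cost is $\frac12\|x_t-\theta_t\|_Q^2+\frac12\|u_t\|_R^2$, and the terminal cost is $\frac12\|x_N-\theta_N\|_{Q_N}^2$. The Hessian of $J$ in $\mathbf z$ has the quadratic form
$$\|\mathbf z\|^2+\frac{\zeta-1}2\sum_{r=1}^N\sum_{k=1}^K\Big(\frac{z_r^k}{\sqrt{d_k}}-\frac{z_{r-p}^{k-1}}{\sqrt{d_{k-1}}}\Big)^2 .$$
Each $z_r^k$ occurs in at most $d_k$ of the squared differences, so the spectrum lies in $[1,\zeta]$.

The variables $\psi_k=z^k_{1+kp}$, $0\le k\le K$, form a decoupled block $H$ of the Hessian. This block has eigenvectors $(\sqrt{d_k})_k$ and $((-1)^k\sqrt{d_k})_k$, with eigenvalues $1$ and $\zeta$. So the condition number is exactly $\zeta$.

**Step 2: the inverse of the block.** Let $\Sigma=H^{-1}$, and write its last column as $(\sqrt{d_k}\,b_k)_k$. Rows $0,\dots,K-1$ of $H\Sigma=I$ give
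$$b_1=\tfrac{\zeta+1}{\zeta-1}\,b_0,\qquad b_{k+1}+b_{k-1}=2\,\tfrac{\zeta+1}{\zeta-1}\,b_k\quad(1\le k<K).$$
Hence $b_k=b_0T_k(\frac{\zeta+1}{\zeta-1})$, and $(\Sigma_{0K}/\Sigma_{KK})^2=\Gamma_K(\zeta)$. By symmetry, $\Sigma_{00}=\Sigma_{KK}$.

**Step 3: two indistinguishable instances.** Let all targets vanish except $\theta_{(K+1)p}$. Take it to be plus or minus the unit vector of the entry $z^K_{1+Kp}$ of $x_{(K+1)p}$. Up to a constant, this adds $\mp c\,\psi_K$ to the cost, for some $c>0$. The optimal $\psi_0$ is $\pm c\Sigma_{0K}$, and the zero oracle has regret $c^2\Sigma_{KK}/2$ on both instances.

Since $(K+1)p>W-1$, the algorithm chooses $\psi_0=u_0^0$ without knowing the sign. Minimizing over all other variables gives
$$\mathrm{Regret}(\mathcal A)\ge\frac{(\psi_0\mp c\Sigma_{0K})^2}{2\Sigma_{00}} .$$
Averaged over the two signs, and over any internal randomness, this is at least
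$$\frac{c^2\Sigma_{0K}^2}{2\Sigma_{00}}=\Gamma_K(\zeta)\,\mathrm{Regret}(\varphi).\qquad∎$$
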